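# Representative Items Act as a Dimension in Hierarchical Conversational Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational recommenders ask about key-terms, or categories of items, to avoid exploring a large item pool. Zuo et al. observed that a user's rating of a key-term is close to the average rating of its top few items. Their regret analysis, however, assumes that the best key-term contains the best item, which such averages do not guarantee. We ask what a hierarchy of key-terms is worth when each key-term reports the average of its $m$ best items. A flat list of categories gives no worst-case improvement once $m=2$. A deep hierarchy does help, at a price in the regret exponent. On trees with $b$ children per node and logarithmic depth, we prove that the minimax regret is $T^{1-1/\Theta(m\ln b)}$ up to logarithmic factors. The upper bound has dimension $d=\ln b/\ln\frac{m}{m-1}$. The lower bound has the same formula with $(b+1)/4$ in place of $b$, and holds even without noise. We also show that no shallow taxonomy on a large enough item pool avoids a dimension linear in $m$.

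## 1 Introduction

A recommender that meets a new user cannot try every item. Conversational bandits [2] let it ask about key-terms, such as "fast food", which summarize many items at once. Zuo et al. [1] made these questions incur regret. Their algorithm Hier-UCB first finds the best key-term $k^*$ and then searches inside it. For fixed gaps, their bound replaces the number of items $|\mathcal A|$ by $|\mathcal K|+|\mathcal A_{k^*}|$, the number of key-terms plus the number of items in $k^*$.

**Research challenges.** The survey and Yelp data in [1] suggest that a key-term's reward is an average over its top items, called its *representative items*. The theorem in [1] assumes that the best item lies in $k^*$, and the experiments enforce this by using a single representative. Two representatives can already break the assumption. If the fast food restaurants are rated $(1,0)$ and the noodle shops $(0.6,0.6)$, then noodles is the better key-term, but fast food has the best restaurant.

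An excellent item can therefore hide behind mediocre neighbors. Finer key-terms may expose it, but it can hide again inside each of them. This raises our question: *how does the regret achievable with a hierarchy depend on the number of representative items?*

**Our contributions.** The answer rests on one inequality. An item can hide only if the siblings of its category are clearly worse than their common parent. Each time a search must branch $b$ ways, its distance to the target value therefore grows by a factor $m/(m-1)$. This gives the dimension

$$d=\frac{\ln b}{\ln\frac{m}{m-1}},\qquad (m-1)\ln b\le d\le m\ln b .$$

We show that an environment can make the inequality tight at every level while the key-terms reveal nothing. In summary:

- We prove that *two natural designs fail*: averaging a fixed fraction of each category, and using one level of categories with $m\ge2$ (Proposition 1).
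- We propose *Hier-Prune*, with regret $\tilde O(T^{d/(d+1)}+(1-\lambda)^{1/3}T^{2/3})$, where $\lambda$ is the key-term discount of [1]. The item pool enters only through the depth and branching of the tree (Theorem 1).
- We prove *lower bounds* that match the dimension up to a universal constant for all $m,b\ge2$, and up to a factor $1+o(1)$ as $b\to\infty$ (Theorem 2 and Corollary 1).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 gives the algorithm and its analysis, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

### 2.1 Conversational Preference Elicitation

Zhang et al. [2] introduced conversational contextual bandits. Later work improves the choice of key-terms [3, 4] and combines rewards with comparisons [5]. In these papers, items and key-terms are linked through a shared parameter vector. The closest work is [1], from which we take the costly questions, the discount and the top-item average. To our knowledge, no earlier regret bound covers key-terms that average several top items.

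### 2.2 Bandits with Hierarchy

Hierarchies have been exploited through dominance between categories [6], Bayesian priors [7], and closeness of rewards within a subtree [8, 9]. Jerge and Jana [10] probe plain subtree averages. Lau et al. [11] rank groups by a quantile, but observe only individual arms. We assume no relation between the rewards of different items.

Our dimension has a counterpart in optimistic planning [12, 13], where $b$ actions and discount factor $\xi$ give the exponent $\ln b/\ln(1/\xi)$. Our count of search branches follows that literature. There, geometric decay is part of the objective. Here it emerges from the top-$m$ average, with $\xi=1-1/m$. The level-by-level accounting in our lower bound is in the style of randomized decision tree bounds [14].

## 3 Problem Formulation

### 3.1 Conversational Bandit on a Taxonomy

A *taxonomy* is a known rooted tree of depth at most $h$. Its leaves are the items $\mathcal A$. Its internal nodes are the key-terms $\mathcal K$, each with between $2$ and $b$ children. Let $\mathcal A_v$ be the set of items under node $v$. Item $a$ has an unknown mean $\mu_a\in[0,1]$, and $\mu^*=\max_a\mu_a$.

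Fix $m\ge2$. The *value* $f(v)$ is the average of the $\min\{m,|\mathcal A_v|\}$ largest means in $\mathcal A_v$. In each of $T\ge3$ rounds, the agent chooses a node. An item $a$ has expected reward $\mu_a$, and a key-term $k$ has expected reward $\lambda f(k)$, for a known $\lambda\in(0,1]$. The noise is conditionally 1-sub-Gaussian. The regret $Reg(T)$ is $T\mu^*$ minus the expected total reward.

Lower bounds use standard Gaussian noise unless stated otherwise. They use two standard facts [15]:

- The KL divergence between the histories in two environments, up to a bounded stopping time, is half the expected sum of squared differences between the means of the chosen actions. The expectation is under the first environment.
- Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

### 3.2 Representative Items Revisited

The data analysis in [1] averages a top fraction $\alpha$, and its model has one level of key-terms. We first explain why we use a fixed number of representatives and several levels. Let $N=|\mathcal A|$.

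**Proposition 1.** *Every algorithm has worst-case regret at least*

*(a) $\frac14\min\{T,\sqrt{\alpha NT}\}$, for any family of key-terms, if key-term $k$ averages its top $\lceil\alpha|\mathcal A_k|\rceil$ items, $0<\alpha\le1$ and $\alpha N\ge4$;*

*(b) $\frac1{64}\min\{T,\sqrt{NT}\}$, if the key-terms partition $\mathcal A$ into $K\ge8$ sets of size $n\ge m$ and each averages its top $m\ge2$ items.*

*Proof.* (a) In the null environment all means are $0$. In environment $a$, only $\mu_a$ is raised, to $\epsilon=\frac12\min\{1,\sqrt{\alpha N/T}\}$. Action $x$ then has mean $\epsilon u_{x,a}$, where $u_{x,a}\in[0,1]$ and $\sum_a u_{x,a}\le1/\alpha$.

Averaged over $a$, the divergence from the null is at most $T\epsilon^2/(2\alpha N)\le1/8$, so the total variation is at most $1/4$. Let $x_t$ be the action in round $t$. The statistic $\frac1T\sum_t u_{x_t,a}$ has average expectation at most $1/4$ under the null, hence at most $1/2$ under environment $a$. The average regret is at least $\epsilon T/2$.

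(b) Let $\Delta=\frac1{16}\min\{1,\sqrt{N/T}\}$. In each key-term, independently pick a uniformly random ordered pair of distinct items. All other items have mean $0$. Under $P$, every pair has means $(\Delta,\Delta)$. Under $P_k$, the pair in $k$ has means $(2\Delta,0)$ instead. In the fictitious environment $P_k'$, it has means $(0,0)$. In all three, every key-term has expected reward $2\lambda\Delta/m$.

Let $E_k$ be the event that items of $k$ are chosen more than $M=4T/K$ times. Some $k$ has $P(E_k)\le1/4$. Stop the history just before the first reward from items of $k$ that exceeds this allowance. Under $P_k'$, the pair in $k$ is independent of the history. The divergences from $P'_k$ to $P$ and to $P_k$ are therefore at most $2\Delta^2M/n\le1/32$. Hence $P_k(E_k)\le\frac14+\frac18+\frac18=\frac12$.

Under $P_k$ and outside $E_k$, at least $T/2$ rounds have regret at least $\Delta$. ∎

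Call a node *large* if $|\mathcal A_v|\ge m$, and *small* otherwise. Our algorithm relies on the following properties.

**Lemma 1.** *Let $v$ be large.*

*(i) Some item of $\mathcal A_v$ has mean at least $f(v)$, and fewer than $m$ have mean above $f(v)$.*

*(ii) If $c$ is a large child of $v$, then $f(c)\le f(v)$, and every $a\in\mathcal A_v\setminus\mathcal A_c$ satisfies*
$$\mu_a\le f(v)+(m-1)\big(f(v)-f(c)\big).$$

*Proof.* Only the last inequality needs an argument. The best $m-1$ items of $c$ average at least $f(c)$. Together with $a$, they are $m$ distinct items of $v$. So $mf(v)\ge\mu_a+(m-1)f(c)$. ∎

## 4 Algorithm & Theoretical Analysis

### 4.1 Hier-Prune

Hier-Prune narrows an interval around $\mu^*$ in phases. Each phase chooses a target $\theta$ and looks for an item that reaches it. The recursive search carries a *scale* $D$, a certified lower bound on $\theta-f(v)$. If one child is almost as good as its parent, Lemma 1(ii) rules out all the other children. Otherwise the search enters every child, at a larger scale.

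The parameters are
$$r=\frac m{m-1},\quad \Lambda=1+\ln T,\quad L=\frac{6\ln T}{\lambda^2},\quad \eta=\frac1{m\Lambda},\quad \kappa=r^{1-1/\Lambda},$$
$$Q=3360\,h^2b^2m^4\Lambda^4L,\qquad \gamma_0=\max\Big\{e\,(Q/T)^{1/(d+1)},\ \big((1-\lambda)Q/T\big)^{1/3}\Big\}.$$
We have $1<\kappa\le2$, $d\ge1$ and $\gamma_0\ge1/T$. Bernoulli's inequality gives $\kappa\le r(1-\eta)$, so $\kappa+\eta<r$.

**Test$(x,\tau,\delta)$.** Choose $x$ repeatedly. After $n$ rounds, let $\hat f$ be the average reward, divided by $\lambda$ if $x$ is a key-term. If $\hat f+\sqrt{L/n}<\tau$, stop and *fail*. Otherwise, if $2\sqrt{L/n}\le\delta$, stop and *pass*.

**Search$(v,D)$**, for the current target $\theta$:

1. If $v$ is small, return $\mathcal A_v$.
2. If some large child $c$ passes Test$(c,\theta-\kappa D,\eta D)$, return Search$(c,D)$ for the first such $c$.
3. Let $S$ be the union of Search$(c,\kappa D)$ over all children $c$.
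4. Return the items $a\in S$ that pass Test$(a,\theta,\eta D)$.

**Algorithm 1: Hier-Prune.** Start with $y=0$, $\gamma=1/(6h)$ and any item $\hat a$. While $\gamma>\gamma_0$, run a phase:

1. Set $\theta=y+4h\gamma$, and let $v$ be the root.
2. While some large child $c$ of $v$ passes Test$(c,\theta-\gamma,\eta\gamma)$, set $v\leftarrow c$ and $\theta\leftarrow\theta-2\gamma$.
3. Let $S$ be the union of Search$(c,\gamma)$ over the children $c$ of $v$.
4. If some $a\in S$ passes Test$(a,\theta,\eta\gamma)$, set $\hat a\leftarrow a$ and $y\leftarrow y+2h\gamma$.
5. Set $\gamma\leftarrow2\gamma/3$.

After the last phase, recommend $\hat a$ in every round. The run is cut off at round $T$.

### 4.2 Regret Analysis

Consider the event that, on every interval of $n$ consecutive rounds, the noise sums to at most $\sqrt{6n\ln T}$ in absolute value. By the Azuma–Hoeffding inequality and a union bound, it fails with probability at most $2/T$. We work on this event, where every test has $|\hat f-f(x)|\le\sqrt{L/n}$. Consequently,
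$$\text{fail}\ \Rightarrow\ f(x)<\tau,\qquad\qquad \text{pass}\ \Rightarrow\ f(x)\ge\tau-\delta. \tag{1}$$
We check correctness, bound the regret of one test, and then count the tests.

#### 4.2.1 Correctness

**Lemma 2.** *Suppose $v$ is small or $f(v)\le\theta-D$. Then all recursive calls of Search$(v,D)$ satisfy the same condition. The output has fewer than $m$ items, and contains every $a\in\mathcal A_v$ with $\mu_a\ge\theta$.*

*Proof.* Use induction on the height of $v$. Small nodes are immediate.

If $c$ passes in line 2, then (1) gives $f(c)\ge\theta-(\kappa+\eta)D>\theta-rD$. By Lemma 1(ii), every $a\in\mathcal A_v\setminus\mathcal A_c$ has
$$\mu_a<m(\theta-D)-(m-1)(\theta-rD)=\theta .$$
Also $f(c)\le f(v)\le\theta-D$, so the induction hypothesis applies to $c$.

Otherwise every large child has $f(c)<\theta-\kappa D$, and the hypothesis applies in line 3. Items with $\mu_a\ge\theta$ pass in line 4. Every item that passes has $\mu_a\ge\theta-\eta D>f(v)$, so fewer than $m$ pass, by Lemma 1(i). ∎

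**Lemma 3.** *Before and after each phase, $y\le\mu_{\hat a}\le\mu^*\le y+6h\gamma\le1$. During a phase, $\theta\le1$ and $\mu^*-\theta\le4h\gamma$.*

*Proof.* The invariant holds initially. Line 2 of a phase descends at most $h-1$ times, so $\theta\ge y+2h\gamma+2\gamma$. This gives the second claim.

When line 2 ends, all large children of $v$ have value below $\theta-\gamma$, so Lemma 2 applies in line 3. If an item passes in line 4, its mean is at least $\theta-\eta\gamma\ge y+2h\gamma$, and the invariant is preserved.

If none passes, then no item of $\mathcal A_v$ reaches $\theta$. After any descent, (1) would give $f(v)\ge\theta$, contradicting Lemma 1(i). So no descent occurred, $v$ is the root, and $\mu^*<y+4h\gamma$. The invariant is again preserved. ∎

#### 4.2.2 Regret of one test

Say that a test has scale $D$ if its tolerance is $\delta=\eta D$. Tests in Search occur only at large nodes, where $0\le f(v)\le\theta-D$. Hence every test has $\gamma\le D\le1$ and $\theta-2D\le\tau\le1$.

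Suppose a test lasts $n$ rounds. Then $n-1<4L/\delta^2$, so $n\le5L/\delta^2$. If $n\ge2$, the test did not fail at round $n-1$, so $\tau-f(x)\le2\sqrt{L/(n-1)}$. In all cases,
$$n\,(\tau-f(x))\le1+2\sqrt{L(n-1)}\le5L/\delta .$$
Each round has regret at most $(\mu^*-\tau)+(\tau-f(x))+(1-\lambda)$. By Lemma 3, $\mu^*-\tau\le6hD$. So the regret of the test is at most
$$\frac{35hL}{\eta^2}\Big(\frac1D+\frac{1-\lambda}{D^2}\Big). \tag{2}$$

#### 4.2.3 Number of tests

The scales in a phase are $D_j=\gamma\kappa^j$. Calls to Search at scale $D_j$ form downward paths, continued by line 2. Each path starts at most $b$ paths at the next scale, so there are at most $b^{j+1}$ paths at scale $D_j$.

A path has at most $h$ large nodes. By Lemma 2, each of them runs at most $b+b(m-1)=bm$ tests. Lines 2 and 4 of the phase add at most $hbm$ tests at scale $D_0$. Thus at most $2hb^2m\cdot b^j$ tests have scale $D_j$.

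If any test has scale $D_j$, then $\kappa^j\le1/\gamma\le T$, which means $j\ln r\le\Lambda$. Since $\ln r\ge1/m$, there are at most $2m\Lambda$ scales. Moreover,
$$b^j=(r^j)^d=\big(\kappa^j\,r^{j/\Lambda}\big)^d\le(eD_j/\gamma)^d. \tag{3}$$

#### 4.2.4 Overall regret

For $\gamma_0\le\gamma\le D\le1$,
$$\Big(\frac{eD}{\gamma}\Big)^d\Big(\frac1D+\frac{1-\lambda}{D^2}\Big)\le8G,\qquad\text{where }G=\Big(\frac e{\gamma_0}\Big)^d+\frac{1-\lambda}{\gamma_0^2}.$$
Indeed, the first summand is at most $(e/\gamma)^d$ because $d\ge1$. The second is at most $(e/\gamma)^d$ if $d\ge2$, and at most $e^2(1-\lambda)/\gamma^2$ otherwise.

There are at most $3\Lambda$ phases. By (2) and (3), all tests together have regret at most
$$3\Lambda\cdot2m\Lambda\cdot2hb^2m\cdot\frac{35hL}{\eta^2}\cdot8G=QG\le2\gamma_0T.$$
By Lemma 3, the remaining rounds contribute at most $6h\gamma_0T$. The failure event contributes at most $2$. Hence $Reg(T)\le8h\gamma_0T+2$, which proves the following.

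**Theorem 1.** *On every taxonomy and for all item means, Hier-Prune satisfies*
$$Reg(T)\le22h\Big[Q^{\frac1{d+1}}\,T^{\frac d{d+1}}+\big((1-\lambda)Q\big)^{\frac13}\,T^{\frac23}\Big]+2 .$$

**Remark.** For a complete tree, $h=\log_b|\mathcal A|$, so the bound is polylogarithmic in the number of items. The agent also needs only an upper bound on the number of representatives. Lemma 1 holds for the top-$j$ average for every $j\le m$, and it is preserved by mixtures of these averages. So Theorem 1 holds for any unknown nonincreasing weights on the top $m$ ranks that sum to one and are common to all large key-terms.

## 5 Lower Bounds

Without noise, an optimal item is easy to certify: choose the $m$ best items and the root, and compare their values. The difficulty lies in finding these items. We build a random instance in which all upper-level key-terms have known values. Item means still leak information about the hidden structure, and the main task is to confine this leak.

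### 5.1 Hard Instances

We use two designs, each on a complete tree of depth at least $h_0=\lceil5\ln T+\log_2m\rceil+2$.

| Design | Tree | Requires | $s$ | $\sigma$ | $p$ | $\beta$ |
|---|---|---|---|---|---|---|
| wide | $b$-ary | $b>\min\{m,3\}$ | $m$ | $1$ | $\min\{m,3\}$ | $\frac{b+1}{p+1}$ |
| binary | binary | $m\ge6$ | $\lfloor m/2\rfloor$ | $2$ | $2$ | $\frac32$ |

Define
$$\rho=\frac s{s-\sigma},\qquad H=\Big\lceil\frac{\ln T}{\ln(\beta\rho)}\Big\rceil,\qquad \ell_i=\rho^{\,i-H-1}\quad(0\le i\le H+1).$$
In both designs, $\rho\le3$ and $\beta\ge5/4$. The *loss* of an item is $1-\mu_a$. An *$i$-packet* is a multiset of $s$ numbers in $[0,\ell_{i+1}]$ with average $\ell_i$. The *flat* $i$-packet consists of $s$ copies of $\ell_i$.

The next lemma confines the leak. However large $m$ is, a packet can be handed down to at most three children.

**Lemma 4.** *For $i<H$, every $i$-packet can be partitioned into $p$ parts, possibly empty, such that each part extends to an $(i+1)$-packet by adding numbers from $[\ell_{i+1},\ell_{i+2}]$.*

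*Proof.* Let $g=\ell_{i+2}-\ell_{i+1}$, and give each entry $x$ the weight $(\ell_{i+2}-x)/g$. Every weight is at least $1$, and the total is $s+s/\rho=2s-\sigma$. So every weight is at most $s$.

Any part of weight at most $s$ can be extended. To see this, fill it to size $s$ with copies of a number $u$. For $u=\ell_{i+1}$, the sum is at most $s\ell_{i+1}$. For $u=\ell_{i+2}$, it is at least $s\ell_{i+2}-gs=s\ell_{i+1}$. Some $u$ in between gives equality. It remains to partition the packet into $p$ parts of weight at most $s$.

For $\sigma=1$, take such a partition with the fewest parts. Any two parts weigh more than $s$ together, so four parts would weigh more than $2s$. Hence there are at most $\min\{s,3\}$ parts.

For $\sigma=2$, sort the weights as $w_1\le\dots\le w_s$. If $w_j>j+1$, the total would exceed $(j-1)+(j+1)+2(s-j)=2s$. Therefore $w_j\le2+\sum_{j'<j}w_{j'}$. By induction on $j$, consecutive subset sums of $w_1,\dots,w_j$ differ by at most $2$. So some subset has weight in $[s-2,s]$, and so does its complement. ∎

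Fix one such partition and extension for every packet.

**Hubs.** The *stage-$i$ hubs* are the nodes at depth $i$ in the wide design, and at depth $2i$ in the binary design, for $0\le i\le H$. We call the stage-$H$ hubs *bottom hubs*. Their depth is at most $2+5\ln T$, so each has at least $m$ items.

**Labels.** Independently, each node $v$ above the bottom hubs gives the labels $1,\dots,p_v$ to distinct, uniformly random children. These children are *live*, and the others are *dead*. At hubs, $p_v=p$. At the intermediate nodes of the binary design, $p_v=1$. Thus every dead node is a hub.

**Packets.** The root's packet has $\sigma$ zeros and $s-\sigma$ copies of $\ell_1$, which is a $0$-packet. A dead hub gets the flat packet of its stage. For a live hub $z$, let $u$ be the nearest hub above it, and let $j$ be the label of the child of $u$ on the path to $z$. Then $z$ gets the extension of part $j$ of the packet of $u$.

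**Means.** In each bottom hub, the losses of the first $s$ items are the entries of its packet, in increasing order. All other items have loss $1=\ell_{H+1}$.

**Lemma 5.** *We have $\mu^*=1$. Every key-term above the bottom hubs has a value that is independent of the labels and at most $1-\ell_0$.*

*Proof.* We claim that the losses under a stage-$i$ hub consist of its packet and of further numbers that are at least $\ell_{i+1}$, of which at least $m-s$ equal $\ell_{i+1}$.

This holds for $i=H$. For $i<H$, the packets of the next-stage hubs together consist of the given packet and numbers that are at least $\ell_{i+1}$. By induction, all remaining losses are at least $\ell_{i+2}$. In the wide design $m-s=0$. In the binary design, the two dead hubs supply $2s\ge m-s$ copies of $\ell_{i+1}$. This proves the claim.

So the $m$ smallest losses under a stage-$i$ hub sum to $s\ell_i+(m-s)\ell_{i+1}$. Under an intermediate node whose children are stage-$i$ hubs, they sum to $2s\ell_i+(m-2s)\ell_{i+1}$. Both sums are independent of the labels and at least $m\ell_0$. The root's packet contains a zero, so $\mu^*=1$. ∎

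### 5.2 Regret on the Hard Instances

An action *lies in* a bottom hub $z$ if it is $z$ or a descendant of $z$. Such an action *reaches* $z$. It also reaches each ancestor $v$ of $z$ for which all nodes on the path from $z$ to $v$, excluding $v$, are live.

The packet of $z$ is determined by the labels from $z$ up to the first dead node, or up to the root if there is none. Together with Lemma 5, this shows that *the expected reward of an action depends only on the labels of the nodes it reaches.* Call a node *reached* if some action in the $T$ rounds reaches it.

**Lemma 6.** *Let $v$ lie above the bottom hubs and have $b_v$ children. Put $\beta_v=(b_v+1)/(p_v+1)$. The expected number of reached children of $v$ is at least $\beta_v\Pr(v\text{ reached})$. The expected number of reached dead children is at least $(\beta_v-1)\Pr(v\text{ reached})$.*

*Proof.* Condition on the agent's randomness, the noise, and all labels except those of the children of $v$. Consider a fictitious run in which all children of $v$ are dead. In this run, means inside bottom hubs follow the same packet rule, and higher key-terms keep their values from Lemma 5.

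Let $c_1,\dots,c_n$ be the children reached in this run, in order. Extend the list to an ordering of all children, and let $J$ be the position of the first child that is live in the real instance.

The two runs agree until an action first reaches a live child. Hence $v$ is reached exactly when $J\le n$. The real run reaches at least $\min\{J,n\}$ children, and at least $\min\{J,n\}-\mathbb 1\{J\le n\}$ of them are dead. It suffices to show that
$$\mathbb E\min\{J,n\}\ge\beta_v\Pr(J\le n).$$

This is trivial for $n=0$. For $n\ge1$, the ratio $\Pr(J\le n)/\mathbb E\min\{J,n\}$ is the average over $i\le n$ of $\Pr(J=i\mid J\ge i)=p_v/(b_v-i+1)$, with weights $\Pr(J\ge i)$. These terms increase with $i$. So the ratio is largest at $n=b_v$, where it equals $1/\mathbb EJ=1/\beta_v$. ∎

Let $\pi$ be the probability that the root is reached. There are two sources of regret.

#### 5.2.1 Reaching the root

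In the wide design, every $\beta_v$ equals $\beta$. In the binary design, $\beta_v$ alternates between $1$ and $3/2$. Applying Lemma 6 level by level, the expected number of reached dead bottom hubs is at least $\pi(\beta-1)\beta^{H-1}$.

Each of these hubs takes a separate round, and all its items have loss at least $\ell_H=1/\rho$. Hence
$$Reg(T)\ge\pi\,(1-1/\beta)\,\beta^H/\rho\ge\pi\beta^H/15. \tag{4}$$

#### 5.2.2 Missing the root

Suppose the root is never reached. Then every bottom hub in which an action lies has a packet derived from a flat packet of stage at least $1$. All its losses are therefore at least $\ell_1$. By Lemma 5, every other action has regret at least $\ell_0$. Hence
$$Reg(T)\ge(1-\pi)\,T\rho^{-H-1}. \tag{5}$$

#### 5.2.3 Overall regret

Let $\omega=\ln\beta/\ln(\beta\rho)$. The choice of $H$ gives $\beta^H\ge T^\omega$ and $T\rho^{-H-1}\ge T^\omega/9$. By (4) and (5), the regret averaged over the labels is at least $T^\omega/24$, so the same holds for some fixed labeling.

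Here $\omega=d'/(d'+1)$ with $d'=\ln\beta/\ln\rho$. In the binary design,
$$d'\ge\ln(3/2)\,\frac{s-2}{2}\ge\frac{m-5}{10}.$$

### 5.3 General Taxonomies

The binary design fits inside every sufficiently large shallow taxonomy. We use the Horton–Strahler number $\mathrm{st}(v)$. This is the largest $j$ such that some $2^j$ items under $v$ span a complete binary tree of depth $j$, after contracting nodes with one child.

The descendants of $v$ with the same number as $v$ form a path, since two incomparable ones would give a larger number. If $\mathrm{st}(v)\ge1$, at most $hb$ subtrees hang off this path, and each has a smaller number. By induction, $|\mathcal A_v|\le(hb)^{\mathrm{st}(v)}$. So $|\mathcal A|\ge(hb)^{h_0}$ implies $\mathrm{st}(\text{root})\ge h_0$. The latter also holds for a complete $b$-ary tree of depth at least $h_0$.

Plant the binary design on the items of such an embedded tree, and give all other items mean $0$. A node with no planted item has value $0$. Every other node contains exactly the planted items of one node $u$ of the binary tree.

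- If $u$ is above the bottom hubs, the node has value $f(u)$.
- Otherwise, treat the node as lying in the bottom hub that contains $u$. Its value depends only on that hub's packet, and is at most the hub's best mean.

Section 5.2 uses only these properties, so it applies unchanged.

Finally, we account for noise on any taxonomy with at least $T$ items. Set all means to $1/2$, and let $n$ be the expected number of key-term rounds. The regret is at least $(1-\lambda)n/2$, and some item $a$ is chosen at most once in expectation.

Now raise $\mu_a$ by $\epsilon=1/(2\sqrt{n+1})$. The divergence is at most $1/8$, so $a$ is chosen at most $1+T/4$ times in expectation. Every other action has regret at least $\epsilon/2$, because every key-term averages at least two items. The worst-case regret is therefore at least
$$\max\Big\{\frac{(1-\lambda)n}2,\ \frac T{10\sqrt{n+1}}\Big\}\ge\frac1{15}\max\big\{\sqrt T,\ (1-\lambda)^{1/3}T^{2/3}\big\}.$$
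The $\sqrt T$ term follows from $n\le T$. For the other term, use the second entry if $n<1$. If $n\ge1$, use the geometric mean of the two entries with weights $1/3$ and $2/3$. We have proved the following.

**Theorem 2.** *For every $\lambda\in(0,1]$ and every algorithm, there are item means with*
$$Reg(T)\ge\tfrac1{24}\,T^{\underline d/(\underline d+1)}$$
*in each of the following cases, even if rewards are noiseless.*

*(a) The taxonomy is a complete $b$-ary tree of depth at least $h_0$, with $b>\min\{m,3\}$, and*
$$\underline d=\ln\frac{b+1}{\min\{m,3\}+1}\Big/\ln\frac m{m-1}.$$

*(b) We have $m\ge6$ and $\underline d=(m-5)/10$. The taxonomy is either a complete $b$-ary tree of depth at least $h_0$, or any taxonomy with at least $(hb)^{h_0}$ items.*

*With Gaussian noise, every taxonomy with at least $T$ items also forces worst-case regret at least $\frac1{15}\max\{\sqrt T,(1-\lambda)^{1/3}T^{2/3}\}$.*

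**Corollary 1.** *Fix $m,b\ge2$ and $\lambda$. Consider complete $b$-ary trees whose depth is at least $h_0$ and at most polylogarithmic in $T$. Let $q_0=1$ if $\lambda=1$, and $q_0=2$ otherwise. Let $q=\max\{d,q_0\}$, and let $\underline q$ be the largest of $q_0$ and the applicable values of $\underline d$. Then the minimax regret is*
$$\Omega\big(T^{1-1/(\underline q+1)}\big)\qquad\text{and}\qquad\tilde O\big(T^{1-1/(q+1)}\big).$$
*Both $q$ and $\underline q$ are $\Theta(m\ln b)$ with universal constants, and $\underline q/q\to1$ as $b\to\infty$, uniformly in $m$.*

*Proof.* Combine Theorems 1 and 2. For $b\ge4$, case (a) gives $\underline d/d\ge\ln\frac{b+1}4\big/\ln b$. This ratio is at least $0.16$ and tends to $1$. For $b\le3$, we have $\underline q\ge\max\{1,(m-5)/10\}\ge m/15$. ∎

**Remark.** The exponents coincide when $d\le q_0$. The rate is $\tilde\Theta(\sqrt T)$ for $m=b=2$ and $\lambda=1$. For $\lambda<1$, it is $\tilde\Theta(T^{2/3})$ when $m=2$ and $b\le4$, or when $m=3$ and $b=2$. With ten children and ten representatives, the exponent already lies between $0.90$ and $0.96$. Once $\underline d\ge2$, exact and undiscounted answers cannot bring the regret below $T^{\underline d/(\underline d+1)}$, so the obstacle is the search itself.

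## 6 Conclusion

We studied conversational bandits under the top-item averages observed by Zuo et al. One level of key-terms gives no worst-case gain with two or more representatives. A deep taxonomy removes the polynomial dependence on the item pool, but behaves like a search space of dimension $\Theta(m\ln b)$.

For fixed $m$ and $b$, we have not determined the exact exponent outside the cases in the last remark. For $b\ge4$, the remaining gap is that between $(b+1)/4$ and $b$ inside the logarithm. It is also open how to adapt to an unknown discount, and whether a small number of overlapping key-terms can remove the dependence of the exponent on $m$.
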